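# Private Worst-Silo Federated Learning Without a Trusted Server: Near-Optimal Sample Complexity in Õ(1/α) Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning (FL) in which the model must be accurate for *every* silo, and no silo trusts the server or the other silos. Privacy is formalized by inter-silo record-level differential privacy (ISRL-DP). For convex losses, Gao et al. (2024) obtained the optimal ISRL-DP rate for the *average* risk of heterogeneous silos. For the *worst* risk, the published private bounds assume a trusted curator (Zhou and Bassily, 2024). We ask how many records are needed without one, when the $N$ silos collect records on demand. For excess worst-silo risk $\alpha$ in dimension $d$, we show that the answer is
$$\widetilde\Theta\left(\frac{N}{\alpha^2}+\frac{N+\sqrt{d\,\min\{N,\alpha^{-2}\}}}{\alpha\varepsilon}\right).$$
The upper bound improves on the published trusted-curator bounds by a factor as large as $\sqrt N$. It needs no smoothness and is attained in $\widetilde O(1/\alpha)$ communication rounds. The lower bound holds for arbitrary interactive protocols. Both bounds extend to silos with different privacy budgets, where they still match up to logarithms.

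## 1 Introduction

In federated learning, several silos, such as hospitals, train a shared model while their records stay in place. The usual objective is the average of the silos' risks. A model with small average risk can still serve one hospital badly, which gives that hospital little reason to take part. *Agnostic* FL (Mohri et al., 2019) therefore minimizes the largest of the risks.

The messages exchanged during training can expose records. *Inter-silo record-level differential privacy* (ISRL-DP) asks each silo to privatize its own messages, so that its records are protected even if all other parties collude (Lowy and Razaviyayn, 2023). For the average risk, the price of this protection is known: the noise of $N$ silos partly cancels, however different their distributions are (Gao et al., 2024).

The worst-silo objective seems to forfeit this cancellation. The solution may depend on just a few silos, and the server does not know which. Collecting enough records at every silo makes the privacy cost proportional to $N\sqrt d$. To do better, a protocol must find out from private messages alone where more records are needed.

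**Problem Setup.** Silo $i\in[N]$, $N\ge2$, has a stream $X_i$ of independent records from an unknown distribution $\mathcal D_i$. The streams are independent, and the distributions are arbitrary. Put $F_i(w)=\mathbb E_{x\sim\mathcal D_i}f(w,x)$. The problem is
$$\min_{w\in\mathcal W}\Big\{\Phi(w):=\max_{i\in[N]}F_i(w)\Big\}.\tag{WFL}$$

In each *round*, the server broadcasts a message. Each silo may then read further records from its stream, and replies. All parties use independent random coins. The *transcript* consists of all messages and ends with the server's output $\hat w$.

The *excess risk* is $\mathbb E\Phi(\hat w)-\Phi^*$, where $\Phi^*=\min_{\mathcal W}\Phi$. The *sample complexity* is the total number of records read. This is the on-demand sampling model of Haghtalab et al. (2022) and Zhou and Bassily (2024).

**Contributions.** With a trusted curator, Zhou and Bassily (2024) reach excess risk $\alpha$ with
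$$\widetilde O\left(\min\left\{\frac N{\alpha^2}+\frac{N\sqrt d}{\alpha\varepsilon},\ \ \frac{N}{\alpha^2\varepsilon^2}+\frac{\sqrt d}{\alpha^2\varepsilon}\right\}\right)\tag{1}$$
records. To our knowledge, the optimal rate under ISRL-DP was not known.

> **Question 1.** What is the sample complexity of (WFL) without a trusted server?

**Contribution 1.** We determine it up to logarithms (Theorems 2.1 and 3.1). Let silo $i$ have privacy budget $\varepsilon_i$, ordered so that $\varepsilon_1\le\dots\le\varepsilon_N\le1$. Let $N_\alpha=\min\{N,\lceil\alpha^{-2}\rceil\}$. The answer is
$$K^*=\frac N{\alpha^2}+\frac1\alpha\sum_{i=1}^N\frac1{\varepsilon_i}+\frac{\sqrt d}{\alpha}\Big(\sum_{i=1}^{N_\alpha}\frac1{\varepsilon_i^2}\Big)^{1/2}.\tag{2}$$
For equal budgets, this is the expression in the abstract. The dimension-dependent cost grows as $\sqrt N$ until $N\approx\alpha^{-2}$, and then stops growing.

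Standard stochastic gradient dynamics for (WFL) take at least order $\alpha^{-2}$ iterations, each of which needs communication.

> **Question 2.** Is near-optimal sample complexity compatible with far fewer rounds?

**Contribution 2.** Yes. Our algorithm attains (2) in $\widetilde O(1/\alpha)$ rounds, even for nonsmooth losses. The silos together upload only $\widetilde O(1/\alpha^2)$ vectors, and their other messages are scalars.

*Table 1: Records needed for excess risk $\alpha$, with equal budgets and logarithms omitted.*

| Result | Objective | Trusted server | Sample complexity |
|---|---|---|---|
| Gao et al. (2024) | average | no | $\frac1{\alpha^2}+\frac{\sqrt{dN}}{\alpha\varepsilon}$ |
| Zhou and Bassily (2024) | worst silo | yes | $\frac N{\alpha^2}+\frac{N\sqrt d}{\alpha\varepsilon}$ |
| Zhou and Bassily (2024) | worst silo | yes | $\frac N{\alpha^2\varepsilon^2}+\frac{\sqrt d}{\alpha^2\varepsilon}$ |
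| Theorems 2.1 and 3.1 (tight) | worst silo | no | $\frac N{\alpha^2}+\frac{N+\sqrt{dN_\alpha}}{\alpha\varepsilon}$ |

**Our Algorithm and Techniques.** We start from the key idea of Gao et al. (2024): inside a localization scheme (Feldman et al., 2020), the private federated solver need not be stable. It only has to land near the minimizer of a regularized problem. They use this freedom to run an accelerated solver. We use it to run a solver that *changes its own data set*. A silo that is asked for many gradients replaces its batch by a larger one.

Our solver has no fixed empirical objective, so the stability of regularized empirical risk minimization, on which Gao et al. rely, is unavailable. We instead compare the iterates with the regularized *population* minimizer. The comparison uses only the values and subgradients of the batches at that one point. These concentrate simultaneously for all batches that the solver could use.

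The solver has three further ingredients.

1. Each record maintains an affine minorant of its own loss through proximal steps. Combined with optimistic exponential weights over the silos, this gives $\widetilde O(1/\alpha)$ rounds while keeping every message a low-sensitivity average.
2. A silo that supplies $T_i$ noisy gradients needs about $\sqrt{dT_i}/\varepsilon_i$ records for them. Since $\sum_iT_i=\widetilde O(\alpha^{-2})$, Cauchy–Schwarz gives the last term of (2).
3. A silo that has supplied no gradient uses a batch whose size does not depend on $d$.

### 1.1 Preliminaries

**Differential Privacy.** Two streams are *adjacent* if they differ in one record. The following applies the definition of Dwork et al. (2006) to the transcript $\Pi$.

**Definition 1.1 (ISRL-DP).** A protocol is $((\varepsilon_i)_i,\delta)$-ISRL-DP if, for each $i$, all adjacent $X_i,X_i'$, all fixed streams of the other silos, and all events $E$,
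$$\mathbb P(\Pi\in E\mid X_i)\le e^{\varepsilon_i}\,\mathbb P(\Pi\in E\mid X_i')+\delta.$$

**Notation and Assumptions.** The norm $\|\cdot\|$ is Euclidean, and $\operatorname{prox}_g(y)=\arg\min_u\{g(u)+\frac12\|u-y\|^2\}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. The notation $\widetilde O$ also hides powers of $\ln(N/\alpha)$ and $\ln(e/\delta)$. Throughout, $\alpha\le1/40$ and $\delta\in(0,1)$.

**Assumption 1.2.**

1. The set $\mathcal W\subset\mathbb R^d$ is closed and convex, with diameter at most $D$.
2. Each $f(\cdot,x)$ is convex and $L$-Lipschitz on $\mathbb R^d$, and $|f(w,x)|\le LD$ on $\mathcal W$.

A convex Lipschitz loss given only on $\mathcal W$ can be extended to $\mathbb R^d$. We rescale so that $L=D=1$. In general units, the excess risk is $\alpha LD$.

## 2 Localized ISRL-DP Primal–Dual Method with On-Demand Batches

The algorithm has an accuracy parameter $a\in(0,1)$, which will be slightly smaller than $\alpha$. Set
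$$\Lambda=\ln\frac{10N}{a},\qquad R=\Big\lceil\frac\Lambda a\Big\rceil,\qquad b=\Big\lceil\frac1a\Big\rceil,\qquad\sigma^2=\frac a\Lambda,\qquad\rho_i=\frac{\varepsilon_i^2}{16\ln(e/\delta)}.$$

> **Algorithm 1: Localized ISRL-DP Primal–Dual Method**
>
> 1. Choose any $\bar w_0\in\mathcal W$ and set $J=\lceil\log_2(1/a)\rceil$.
> 2. For $j=1,\dots,J$, run Algorithm 2 on unread records, with center $\bar w_{j-1}$ and $\lambda=\lambda_j:=4^ja$. Call its output $\bar w_j$.
> 3. Return $\bar w_J$.

Three objects are needed to describe the solver.

**Minorants.** Given the public iterates $w_0,w_1,\dots$, each record $x$ determines a sequence that starts from $s_0=0$:
$$\begin{aligned}u_t&=\operatorname{prox}_{f(\cdot,x)}(w_{t-1}+s_{t-1}),&\quad v_t&=w_{t-1}+s_{t-1}-u_t,\\ \ell_t(w,x)&=f(u_t,x)+\langle v_t,w-u_t\rangle,&\quad s_t&=v_t+w_t-w_{t-1}.\end{aligned}\tag{3}$$
The affine function $\ell_t(\cdot,x)$ depends only on $x$ and $w_0,\dots,w_{t-1}$. For a record that is read late, the silo replays (3) from the beginning.

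**Batches.** In each call, silo $i$ has disjoint batches $S_{i,0},S_{i,1},\dots$ of sizes
$$n_{i,k}=\left\lceil\frac{500\Lambda^2}{a^2}+\sqrt{\frac{100R/\sigma^2+2d\,4^k\,\mathbf 1\{k\ge1\}}{\rho_i}}\ \right\rceil.\tag{4}$$
A batch is read from the stream only when a message first needs it. At iteration $t$, the silo has a *level* $k_{i,t}\ge1$. We write $\hat\ell_{i,t}$ for the average of $\ell_t(\cdot,x)$ over $x\in S_{i,k_{i,t}}$, and $\hat v_{i,t}$ for its slope.

**Tickets and reports.** A *ticket* is a request for one noisy gradient. A silo is *dormant* until it receives its first ticket of the call. To *report* a function $\phi$ of the record, a dormant silo averages $\phi$ over $S_{i,0}$, and any other silo averages it over $S_{i,k_{i,t}}$. The silo adds $\mathcal N(0,\sigma^2)$ noise and sends the result.

> **Algorithm 2: ISRL-DP Solver with On-Demand Batches**
>
> **Input:** center $w_0\in\mathcal W$ and $\lambda>0$. Put $\psi(w)=\frac\lambda2\|w-w_0\|^2$, $k_{i,0}=1$ and $T_{i,0}=0$.
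>
> For $t=1,\dots,R$:
>
> 1. The server broadcasts the probability vector $p_t$ with $p_{t,i}\propto\exp(\sum_{t'<t}y_{t',i})$.
> 2. Silo $i$ sets $k_{i,t}$ to the least integer $k\ge k_{i,t-1}$ with $4^k\ge T_{i,t-1}+bp_{t,i}+2$. It reports $\ell_t(w_{t-1},\cdot)$. Call the report $h_{t,i}$.
> 3. The server forms the probability vector $q_t$ with $q_{t,i}\propto p_{t,i}e^{h_{t,i}}$. It divides $[0,1)$ into intervals of lengths $p_{t,1},\dots,p_{t,N}$. For each $j\in[b]$, it draws an independent uniform point of $[\frac{j-1}b,\frac jb)$ and gives ticket $j$ to the silo $I_j$ whose interval contains that point.
> 4. For each ticket $j$, silo $I_j$ sends $\tilde v_j=\hat v_{I_j,t}+\mathcal N(0,\mathbf I_d/d)$. Let $T_{i,t}$ be the number of tickets that silo $i$ has received so far.
> 5. The server computes $g_t=\frac1b\sum_j(q_{t,I_j}/p_{t,I_j})\,\tilde v_j$ and broadcasts
> $$w_t=\arg\min_{w\in\mathcal W}\big\{\langle g_t,w\rangle+\psi(w)+2\|w-w_{t-1}\|^2\big\}.$$
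> 6. Silo $i$ reports $\ell_t(w_t,\cdot)$. Call the report $y_{t,i}$.
>
> **Return** $\bar w=\frac1R\sum_{t=1}^Rw_t$.

Each iteration takes three rounds. A silo with several tickets may send just the sum of its vectors.

**Theorem 2.1 (Upper Bound).** *For a suitable $a$, Algorithm 1 is $((\varepsilon_i)_i,\delta)$-ISRL-DP and has excess risk at most $\alpha$. On every execution, it reads $\widetilde O(K^*)$ records, takes $\widetilde O(1/\alpha)$ rounds, and uploads $\widetilde O(1/\alpha^2)$ vectors.*

**Remark 2.2 (Improvement over trusted-curator bounds).** ISRL-DP implies central DP of the output. With equal budgets, Theorem 2.1 is never worse than (1), up to logarithms. For $N\le1/\alpha$ and large $d$, it is better by a factor of $\sqrt N$.

**Remark 2.3 (Worst risk versus average risk).** Take equal budgets and $N\le\alpha^{-2}$. The dimension-dependent term of (2) is then $\sqrt{dN}/(\alpha\varepsilon)$, which is what Gao et al. (2024) need for the average risk. Protecting the worst silo adds only dimension-free terms.

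**Comparison with Non-Private Communication Complexity.** The chain construction of Arjevani and Shamir (2015) applies to (WFL). Let $\mathcal W$ be the centered ball of radius $1/2$ in $\mathbb R^m$, and set the constant $w^{(0)}=1/(2\sqrt m)$. Give two silos the losses $\frac1{2\sqrt m}\sum_j|w^{(j)}-w^{(j-1)}|$, with the sum over odd and over even $j\in[m]$, respectively. Then $\Phi^*=0$, while $\Phi(w)\ge1/(8m)$ whenever $w^{(m)}=0$.

Consider a protocol that starts at zero and creates nonzero coordinates only through local proximal steps or minimum-norm subgradients. It gains at most one coordinate per round, so it needs $\Omega(1/\alpha)$ rounds. Our round count matches this benchmark up to logarithms. The benchmark is not a lower bound for all private protocols, since added noise violates its support restriction.

**Sketch of the Proof of Theorem 2.1.** The full proof is in Appendix B.

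*Privacy.* A record belongs to at most one batch. A batch of level $k$ is used for at most $2R$ reports and $4^k$ tickets, and (4) is calibrated to these counts.

*Excess risk.* Let $w^*$ minimize $\Phi+\psi$. We add three regret bounds: one for the minorants, one for the silo weights, and one for the model. The first two contain positive multiples of $\sum_t\|w_t-w_{t-1}\|^2$, which the third cancels. This gives $\lambda\,\mathbb E\|\bar w-w^*\|^2\lesssim a$. Localization turns these distance bounds into excess risk $O(aJ)$.

## 3 A Matching Lower Bound for Interactive Protocols

**Theorem 3.1 (Lower Bound).** *Let $\mathcal W$ be a Euclidean ball of diameter one, and let $\delta\le\varepsilon_1/\sqrt d$. There is an affine loss satisfying Assumption 1.2 with the following property. Suppose that a $((\varepsilon_i)_i,\delta)$-ISRL-DP protocol has excess risk at most $\alpha$ and reads at most $K$ records in expectation, for all $\mathcal D_1,\dots,\mathcal D_N$. Then*
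$$K\gtrsim\frac N{\alpha^2}+\frac1\alpha\sum_{i=1}^N\frac1{\varepsilon_i}+\frac{\sqrt d}\alpha\max_{r\le N_\alpha}\frac{\sqrt r}{\varepsilon_r}.$$

**Remark 3.2 (Tightness).** For equal budgets, the right side equals $K^*$. In general it is at least $K^*/\sqrt{1+\ln N}$, because
$$\sum_{i\le N_\alpha}\varepsilon_i^{-2}\le(1+\ln N)\max_{r\le N_\alpha}r\,\varepsilon_r^{-2}.$$
The theorem places no limit on rounds, message lengths or local computation.

For the last term, we give $r$ silos independent random linear losses. A good model must correlate with all of them. Given the transcript, these losses remain independent, so the server must learn a constant fraction of a typical silo's loss individually. A fingerprinting argument bounds the number of records this requires. Appendix C gives the proof.

## 4 Concluding Remarks and Open Questions

We determined, up to logarithms, the sample complexity of convex worst-silo FL without a trusted server, and attained it in $\widetilde O(1/\alpha)$ rounds. We did not optimize constants or logarithms. Three questions remain.

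1. Does every sample-optimal ISRL-DP protocol need $\widetilde\Omega(1/\alpha)$ rounds?
2. What is the ISRL-DP sample complexity when the range of the loss is much smaller than $LD$?
3. What is it when $\delta=0$?

## Appendix A. Further Discussion of Related Work

**Worst-Group Learning.** The non-private rate $\widetilde\Theta(N/\alpha^2)$ is known (Haghtalab et al., 2022; Soma et al., 2022). Zhang et al. (2024) grow and reuse per-distribution samples as the weights change, and Haghtalab et al. (2025) study the number of sampling rounds. Neither paper considers privacy.

The closest private work is Zhou and Bassily (2024). Their first algorithm also uses localization. It samples the groups equally and perturbs a centrally computed solution, and it is nearly optimal for equal sampling. Cairney-Leeming et al. (2026) study adaptive sampling and clipping for private worst-group training.

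**Optimization Tools.** Recursion (3) is an ADMM-type primal–dual step (Chambolle and Pock, 2011), applied separately to each record. Cyffers et al. (2023) study private ADMM for average objectives. Lan and Zhang (2023) use separate dual variables for local functions and mixture weights in non-private distributed optimization. Our weight update is optimistic exponential weights (Rakhlin and Sridharan, 2013). Concentration of subgradients at a population minimizer is also used by Carmon et al. (2024).

**Privacy Tools.** Our accounting is concentrated DP with adaptively chosen costs (Bun and Steinke, 2016; Feldman and Zrnic, 2021). Lemma B.4 is an instance of the principle that noise permits adaptive reuse of a sample (Dwork et al., 2015). Lemma C.2 adapts fingerprinting (Bun et al., 2014; Steinke and Ullman, 2017) to a random number of records.

## Appendix B. Precise Statement and Proof of Theorem 2.1

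**Theorem B.1 (Precise Statement of Theorem 2.1).** *Let $G=\ln(N/\alpha)$ and $a=c\alpha/\ln(1/\alpha)$, for a small enough universal constant $c>0$. Then Algorithm 1 is $((\varepsilon_i)_i,\delta)$-ISRL-DP, and $\mathbb E\Phi(\bar w_J)-\Phi^*\le\alpha$. It takes $O(G^3/\alpha)$ rounds and uploads $O(G^4/\alpha^2)$ vectors. The number of records read is always*
$$O\left(\frac{G^6N}{\alpha^2}+\frac{G^4\sqrt{\ln(e/\delta)}}{\alpha}\left[\sum_{i=1}^N\frac1{\varepsilon_i}+\sqrt d\,\Big(\sum_{i=1}^{N_\alpha}\frac1{\varepsilon_i^2}\Big)^{1/2}\right]\right).$$
*Each record is used in at most $R$ proximal steps.*

We first prove four lemmas about a single call to Algorithm 2 with a fixed center. Every batch consists of previously unread records. For the distributional statements, we may therefore suppose that all batches are drawn independently in advance. Then $\hat\ell_{i,t}$ is defined even when silo $i$ is dormant. Write $\Delta_t=\|w_t-w_{t-1}\|$.

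**1. The levels track the ticket counts.**

**Lemma B.2.** *For all $i$ and $t$, we have $T_{i,t}\le4^{k_{i,t}}\le4(T_{i,t}+4)$. In particular, every level is at most $\bar k:=\lfloor\log_4(4bR+16)\rfloor\lesssim\Lambda$.*

*Proof.* An interval of length $p$ meets at most $bp+2$ of the $b$ sampling intervals in step 3, and contains at least $bp-2$ of them. Hence
$$T_{i,t}\le T_{i,t-1}+bp_{t,i}+2\le T_{i,t}+4.$$
The left inequality and step 2 give $T_{i,t}\le4^{k_{i,t}}$.

The upper bound is clear at level one. If the level rises at time $t$, minimality gives $4^{k_{i,t}-1}<T_{i,t}+4$. This persists until the next rise, because $T_{i,t}$ is nondecreasing in $t$. Finally, $T_{i,t}\le bR$. ∎

**2. The minorants of each record have small regret.**

**Lemma B.3.** *For every record $x$ and every sequence of iterates in $\mathcal W$:*

*(i) $\|v_t\|\le1$, $\ell_t(\cdot,x)\le f(\cdot,x)$, and $\ell_t(w,x)\in[-9,1]$ for $w\in\mathcal W$.*

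*(ii) If $\ell^*$ is affine and $\ell^*\le f(\cdot,x)$ on $\mathbb R^d$, then for every interval $I\subseteq[R]$,*
$$\sum_{t\in I}\big(\ell^*(w_t)-\ell_t(w_t,x)\big)\le\frac92+\frac12\sum_{t\in I}\Delta_t^2.$$

*Proof.* Optimality of the proximal point gives $v_t\in\partial f(u_t,x)$. So $\ell_t$ is a minorant, $\|v_t\|\le1$ and $\|s_t\|\le2$. For $w\in\mathcal W$, we get $\|u_t-w\|\le1+2+1=4$. Thus $\ell_t(w,x)\ge f(w,x)-8\ge-9$, which proves (i).

Let $v^*$ be the slope of $\ell^*$. Since $\ell^*$ lies below a 1-Lipschitz function on $\mathbb R^d$, we have $\|v^*\|\le1$. Using $\ell^*(u_t)\le f(u_t,x)$ and $w_t-u_t=s_t-s_{t-1}$,
$$\begin{aligned}\ell^*(w_t)-\ell_t(w_t,x)&\le\langle v^*-v_t,\,s_t-s_{t-1}\rangle\\&=\tfrac12\big(\|v^*-s_{t-1}\|^2-\|v^*-s_t\|^2+\|v_t-s_t\|^2-\|v_t-s_{t-1}\|^2\big).\end{aligned}$$
Now sum over $I$, using $\|v_t-s_t\|=\Delta_t$ and $\|v^*-s_{t-1}\|\le3$. ∎

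**3. A dormant silo's small batch stands in for its unread large batch.**

For each function $\phi$ reported by a dormant silo $i$ at an iteration $t$, take the absolute difference between the averages of $\phi$ over $S_{i,0}$ and over $S_{i,k_{i,t}}$. Let $\mathcal B$ be the largest such difference in the call. By Lemma B.3, $\mathcal B\le10$.

**Lemma B.4.** $\mathbb E\mathcal B\le22a$.

*Proof.* Fix $i$. While dormant, the silo reports at most $2R$ functions $\phi_1,\phi_2,\dots$. Each is determined by the preceding transcript and takes values in $[-9,1]$. Let $e_m$ be the average of $\phi_m$ over $S_{i,0}$ minus $\mathbb E_{\mathcal D_i}\phi_m$. Let $\tau$ be the first $m$ with $|e_m|>a$, or $\infty$ if there is none, and let $E=\{\tau<\infty\}$.

Consider two modified experiments, which change only these reports.

- Under $Q$, the $m$-th report is $\mathbb E_{\mathcal D_i}\phi_m+\mathcal N(0,\sigma^2)$.
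- Under $P'$, it is $\mathbb E_{\mathcal D_i}\phi_m+e_m'+\mathcal N(0,\sigma^2)$, where $e_m'=e_m\mathbf 1\{m<\tau\}$.

The real experiment agrees with $P'$ until $\phi_\tau$ has been determined, so $\mathbb P(E)=P'(E)$. Under $Q$, the batch $S_{i,0}$ is independent of the transcript. Hoeffding's inequality and (4) give
$$Q(E)\le4R\,e^{-n_{i,0}a^2/50}\le4R\,e^{-10\Lambda^2}.$$

The likelihood ratio $dP'/dQ$ is a product of Gaussian likelihood ratios, with shifts $|e_m'|\le a$ determined by the batches and the past. Under $Q$, each factor has conditional second moment at most $e^{a^2/\sigma^2}$. Hence
$$\mathbb E_Q(dP'/dQ)^2\le e^{2Ra^2/\sigma^2}\le e^{4\Lambda^2}.$$
Since $4R\le e^{2\Lambda}$, Cauchy–Schwarz gives $\mathbb P(E)\le e^{\Lambda-3\Lambda^2}\le a/N$.

While the silo is dormant, no batch $S_{i,k}$ with $k\ge1$ has been used, and $k_{i,t}$ is determined by the transcript. So Hoeffding's inequality applies conditionally to the average of each $\phi_m$ over $S_{i,k_{i,t}}$. All these averages are within $a$ of their population values, except with probability $4Re^{-10\Lambda^2}\le a/N$.

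A union bound over the silos gives $\mathbb P(\mathcal B>2a)\le2a$. Therefore $\mathbb E\mathcal B\le2a+20a$. ∎

**4. The solver lands near the regularized population minimizer.**

**Lemma B.5.** *Let $w^*=\arg\min_{\mathcal W}(\Phi+\psi)$. There is a universal constant $C_1$ such that*
$$\lambda\,\mathbb E\|\bar w-w^*\|^2\le C_1a.$$

*Proof.* Below, $C$ denotes universal constants.

**The comparator.** By optimality of $w^*$, there are subgradients $g_i^*\in\partial F_i(w^*)$ and a probability vector $q^*$, supported on $\{i:F_i(w^*)=\Phi(w^*)\}$, such that
$$\Big\langle\sum_iq_i^*g_i^*+\nabla\psi(w^*),\,w-w^*\Big\rangle\ge0\qquad\text{for all }w\in\mathcal W.$$
Put $\ell_i^*(w)=F_i(w^*)+\langle g_i^*,w-w^*\rangle$. Expanding the quadratic $\psi$ gives, for $w\in\mathcal W$,
$$\sum_iq_i^*\ell_i^*(w)+\psi(w)-\Phi(w^*)-\psi(w^*)\ge\frac\lambda2\|w-w^*\|^2.\tag{5}$$

Every subgradient of a finite expectation of convex functions on $\mathbb R^d$ is the expectation of a measurable selection of their subgradients (Bertsekas, 1973). So $g_i^*=\mathbb E_{\mathcal D_i}v_i^*(x)$ for some $v_i^*(x)\in\partial f(w^*,x)$. Define
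$$\ell_i^*(w,x)=f(w^*,x)+\langle v_i^*(x),w-w^*\rangle.$$
This is a minorant of $f(\cdot,x)$ with mean $\ell_i^*$.

Let $Z_{i,k}$ be the supremum over $\mathcal W$ of the absolute difference between $\ell_i^*$ and the average of $\ell_i^*(\cdot,x)$ over $S_{i,k}$. Let $Z=\max_{i,\,1\le k\le\bar k}Z_{i,k}$.

The variable $Z_{i,k}$ is at most the error in the value at $w^*$ plus the norm of the error in the slope. Thus $\mathbb EZ_{i,k}\le2/\sqrt{n_{i,k}}$. Changing one record moves it by at most $4/n_{i,k}$. McDiarmid's inequality, a union bound over the $N\bar k$ pairs, and (4) give $\mathbb EZ\le Ca$.

**The minorants.** The levels of silo $i$ are nondecreasing, so they divide $[R]$ into at most $\bar k$ intervals. On each interval, apply Lemma B.3(ii) to every record of the corresponding batch, with comparator $\ell_i^*(\cdot,x)$. Averaging over the batch and summing over the intervals gives
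$$\sum_t\big(\ell_i^*(w_t)-\hat\ell_{i,t}(w_t)\big)\le RZ+\frac92\bar k+\frac12\sum_t\Delta_t^2.\tag{6}$$
Also, $\ell_t(w^*,x)\le f(w^*,x)=\ell_i^*(w^*,x)$, so
$$\hat\ell_{i,t}(w^*)-\Phi(w^*)\le Z.\tag{7}$$
Both inequalities hold on every execution, however the levels were selected.

**The weights.** By the definition of $q_t$,
$$\ln\sum_ip_{t,i}e^{y_{t,i}}=\langle q_t,h_t\rangle-\mathrm{KL}(q_t\|p_t)+\ln\sum_iq_{t,i}e^{y_{t,i}-h_{t,i}}.$$
By Hoeffding's lemma, the right side is at most $\langle q_t,y_t\rangle+\frac12\|y_t-h_t\|_\infty^2$. The sum of the left sides over $t$ is $\ln(\frac1N\sum_ie^{\sum_ty_{t,i}})$. Hence
$$\sum_t\langle q^*-q_t,y_t\rangle\le\ln N+\frac12\sum_t\|y_t-h_t\|_\infty^2.$$

Let $\xi_t$ and $\xi_t'$ be the noise vectors in $y_t$ and $h_t$. By the definition of $\mathcal B$,
$$|y_{t,i}-\xi_{t,i}-\hat\ell_{i,t}(w_t)|\le\mathcal B,\qquad|h_{t,i}-\xi_{t,i}'-\hat\ell_{i,t}(w_{t-1})|\le\mathcal B.$$
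Since $\hat\ell_{i,t}$ is 1-Lipschitz,
$$\tfrac12\|y_t-h_t\|_\infty^2\le\Delta_t^2+\big(2\mathcal B+\|\xi_t-\xi_t'\|_\infty\big)^2.$$
We have $\mathbb E\|\xi_t-\xi_t'\|_\infty^2\lesssim\sigma^2\ln(2N)\le a$, and $\mathbb E\mathcal B^2\le10\,\mathbb E\mathcal B\lesssim a$ by Lemma B.4. Moreover, $\xi_t$ is centered and independent of $q_t$. Therefore
$$\mathbb E\sum_t\sum_i(q_i^*-q_{t,i})\,\hat\ell_{i,t}(w_t)\le\ln N+CRa+\mathbb E\sum_t\Delta_t^2.\tag{8}$$

**The model.** Put $\zeta_t=g_t-\sum_iq_{t,i}\hat v_{i,t}$. Condition on all batches and on everything that precedes the drawing of the tickets at iteration $t$. This fixes $p_t$, $q_t$ and every $\hat v_{i,t}$. The tickets are independent, and $\sum_j\mathbb P(I_j=i)=bp_{t,i}$. So $\zeta_t$ has conditional mean zero.

Given $I_j$, the vector $\tilde v_j$ has second moment at most two. The conditional second moment of $\zeta_t$ is therefore at most
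$$\frac2b\sum_i\frac{q_{t,i}^2}{p_{t,i}}\le\frac2b\max_i\frac{q_{t,i}}{p_{t,i}}\le\frac2b\,e^{10+2\|\xi_t'\|_\infty}.$$
By Jensen's inequality, $\mathbb Ee^{2\|\xi_t'\|_\infty}\le(2Ne^{2\Lambda^2\sigma^2})^{1/\Lambda}\le e^3$. Thus $\mathbb E\|\zeta_t\|^2\le Ca$.

Optimality of $w_t$ in step 5 gives
$$\langle g_t,w_t-w^*\rangle+\psi(w_t)-\psi(w^*)\le2\big(\|w_{t-1}-w^*\|^2-\|w_t-w^*\|^2-\Delta_t^2\big).$$
We also have
$$-\langle\zeta_t,w_t-w^*\rangle\le-\langle\zeta_t,w_{t-1}-w^*\rangle+\tfrac12\|\zeta_t\|^2+\tfrac12\Delta_t^2,$$
where the first term on the right has mean zero. Adding these and summing over $t$,
$$\mathbb E\sum_t\Big[\sum_iq_{t,i}\big(\hat\ell_{i,t}(w_t)-\hat\ell_{i,t}(w^*)\big)+\psi(w_t)-\psi(w^*)\Big]\le2+CRa-\frac32\,\mathbb E\sum_t\Delta_t^2.\tag{9}$$

**Combining the bounds.** Average (6) with weights $q_i^*$. Average (7) with weights $q_{t,i}$ and sum over $t$. Take expectations, and add (8) and (9). All terms involving $\hat\ell_{i,t}$ cancel. The coefficients of $\sum_t\Delta_t^2$ sum to $\frac12+1-\frac32=0$. By (5), what remains gives
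$$\frac\lambda2\sum_t\mathbb E\|w_t-w^*\|^2\lesssim\bar k+\ln N+Ra\lesssim Ra.$$
Convexity of the squared norm completes the proof. ∎

**Proof of Theorem B.1.**

**Privacy.** Fix all streams, and change the record at one position of $X_i$. The transcript determines which stream positions form which batches. Given the preceding transcript, a message has the same law under both inputs unless it uses the batch that contains the changed position.

Suppose that this batch has level $k$ and size $n=n_{i,k}$. The sequence (3) of every other record is unchanged, so the two laws are Gaussians with the same covariance and shifted means. For the $m$-th message, let $r_m$ be the squared norm of the shift divided by twice the per-coordinate variance. By Lemma B.3(i),

- $r_m\le50/(n^2\sigma^2)$ for a report, and
- $r_m\le2d/n^2$ for a ticket.

Along any transcript of Algorithm 1, the position belongs to at most one batch. That batch serves at most $2R$ reports. It serves no tickets if $k=0$, and at most $4^k$ otherwise, by Lemma B.2. So (4) ensures that $\sum_mr_m\le\rho_i$ always.

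Under the first input, the log-likelihood ratio of the transcript is $\sum_m(r_m+\sqrt{2r_m}\,\chi_m)$. Here $r_m$ is determined by the past, and $\chi_m$ is standard normal given the past. For each $\theta>0$, the partial products of $\exp(\theta\sqrt{2r_m}\,\chi_m-\theta^2r_m)$ form a martingale. By Markov's inequality, the log-likelihood ratio exceeds
$$\rho_i+2\sqrt{\rho_i\ln(1/\delta)}\le\varepsilon_i$$
with probability at most $\delta$. This implies Definition 1.1.

**Excess risk.** Let $w_0^*$ minimize $\Phi$. For $j\ge1$, let $w_j^*$ minimize $\Phi+\frac{\lambda_j}2\|\cdot-\bar w_{j-1}\|^2$ over $\mathcal W$. Then
$$\Phi(w_j^*)-\Phi(w_{j-1}^*)\le\frac{\lambda_j}2\|w_{j-1}^*-\bar w_{j-1}\|^2.$$
For $j=1$, the right side is at most $2a$. For $j\ge2$, apply Lemma B.5 to phase $j-1$, conditionally on the earlier phases. Since $\lambda_j=4\lambda_{j-1}$, the right side has expectation at most $2C_1a$.

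As $\lambda_J\ge1/a$, the same lemma gives
$$\mathbb E[\Phi(\bar w_J)-\Phi(w_J^*)]\le\sqrt{C_1a/\lambda_J}\le\sqrt{C_1}\,a.$$
The total is $O(a\ln(1/a))$, which is at most $\alpha$ when $c$ is small enough.

**Sample complexity.** Fix a phase. Each silo reads at most $\bar k+1\lesssim\Lambda$ batches. The terms of (4) that do not involve $d$ therefore contribute
$$O\Big(\frac{N\Lambda^3}{a^2}+\frac{\Lambda^2}a\sum_i\rho_i^{-1/2}\Big).$$

A silo with $T_{i,R}=0$ reads only $S_{i,0}$. For any other silo, Lemma B.2 gives $\sum_{k\le k_{i,R}}2^k\le2\sqrt{20\,T_{i,R}}$. The remaining terms thus contribute $O(\sum_i\sqrt{d\,T_{i,R}/\rho_i})$.

The integers $T_{i,R}$ sum to $bR$, so at most $bR$ of them are nonzero. Also $bR\ge\alpha^{-2}$, and $\varepsilon_i^{-2}$ is nonincreasing in $i$. Cauchy–Schwarz gives
$$\sum_i\frac{\sqrt{T_{i,R}}}{\varepsilon_i}\le\Big(bR\sum_{i\le\min\{N,bR\}}\varepsilon_i^{-2}\Big)^{1/2}\le\alpha\,bR\,\Big(\sum_{i\le N_\alpha}\varepsilon_i^{-2}\Big)^{1/2}.$$
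Multiply by $J$, and use $bR\le4\Lambda/a^2$, $J\lesssim G$, $\Lambda\lesssim G$ and $1/a\lesssim G/\alpha$. This gives the stated bound.

**Communication and computation.** There are $O(JR)=O(G^3/\alpha)$ rounds and $JbR=O(G^4/\alpha^2)$ tickets. A record takes part in only one phase, so it needs at most $R$ proximal steps. ∎

## Appendix C. Proof of Theorem 3.1

Let $\mathcal W=\{w:\|w\|\le1/2\}$. A record is a pair $x=(x_0,\tilde x)$ with $|x_0|\le1/2$ and $\|\tilde x\|\le1$. The loss is
$$f(w,x)=x_0-\langle\tilde x,w\rangle.$$
Fix a protocol as in the theorem, and let $K_i$ be the random number of records that silo $i$ reads.

**1. Every silo must be tested.**

**Lemma C.1.** $K\gtrsim N/\alpha^2+\alpha^{-1}\sum_i\varepsilon_i^{-1}$.

*Proof.* Let $\kappa=10\alpha\le1/4$, and let $w^{(1)}$ be the first coordinate of $w$. Silo $N$ has the deterministic loss $\kappa w^{(1)}$. Each silo $i<N$ has losses $x_0-\kappa w^{(1)}$ with $x_0\in\{\pm1/2\}$.

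In instance $0$, the offset $x_0$ has mean $-\kappa$ at all of these silos. In instance $i$, its mean at silo $i$ is changed to $+\kappa$. Then $\Phi(w)=\kappa w^{(1)}$ in instance $0$, and $\Phi(w)=\kappa-\kappa w^{(1)}$ in instance $i$.

Put $U=\hat w^{(1)}+1/2\in[0,1]$. The two excess risks are $\kappa\,\mathbb E_0U$ and $\kappa(1-\mathbb E_iU)$. Accuracy therefore gives $\mathbb E_iU-\mathbb E_0U\ge0.8$.

Let $n=\lfloor10\,\mathbb E_0K_i\rfloor$. Form a hybrid input in which the first $n$ records of silo $i$ follow instance $0$ and the rest follow instance $i$. The hybrid execution can be coupled to agree with instance $0$ unless $K_i>n$. This has probability at most $0.1$, so $\mathbb E_iU-\mathbb E_{\rm hyb}U\ge0.7$.

We bound this difference in two ways.

- The two record distributions have KL divergence at most $32\kappa^2$. By Pinsker's inequality, the difference is at most $4\kappa\sqrt n$.
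- The two inputs can be coupled to differ in $2\kappa n$ records on average. Changing one record changes the law of the transcript by at most $\varepsilon_i+\delta\le2\varepsilon_i$ in total variation. So the difference is at most $4\kappa n\varepsilon_i$.

It follows that $\mathbb E_0K_i\ge n/10\gtrsim\alpha^{-2}+(\alpha\varepsilon_i)^{-1}$. Now sum over $i<N$. Omitting silo $N$ loses at most a factor of two, since $\varepsilon_N$ is the largest budget. ∎

**2. A silo that reads few records reveals little about its mean.**

Fix an integer $r$ with $1\le r\le\min\{N,1/(256\alpha^2)\}$, and put $\gamma=16\alpha\sqrt r\le1$. For $i\le r$, draw $\theta_i$ independently and uniformly from $[-1,1]^d$, and set $\mu_i=\theta_i/\sqrt d$.

The $j$-th record of silo $i\le r$ is $(0,B_jz_j/\sqrt d)$. Here $B_j\sim\mathrm{Bernoulli}(\gamma)$ and, independently, $z_j\in\{\pm1\}^d$ has independent coordinates with mean $\theta_i$. All records of the other silos equal $(-1/2,0)$. Thus
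$$\Phi(w)=-\gamma\min_{i\le r}\langle\mu_i,w\rangle.$$
Expectations below include the $\theta_i$. Let $m_i(\Pi)=\mathbb E[\mu_i\mid\Pi]$, choosing a version with norm at most one on every transcript.

**Lemma C.2.** *For every $i\le r$ and every integer $n\ge0$,*
$$\mathbb E\|m_i(\Pi)\|^2\le\frac{2\,\mathbb EK_i}{n+1}+\frac{3n\gamma\varepsilon_i}{\sqrt d}.$$

*Proof.* Replace all records of silo $i$ after position $n$ by $(0,0)$, and keep all coins. Let $\Pi'$ be the resulting transcript, and put $g=m_i(\Pi')$. The transcripts agree unless $K_i>n$. So
$$\mathbb E\|m_i(\Pi)\|^2=\mathbb E\langle m_i(\Pi),\mu_i\rangle\le\mathbb E\langle g,\mu_i\rangle+\frac{2\,\mathbb EK_i}{n+1}.$$

Write $\theta=\theta_i$. Differentiating the probability mass function of $z_1,\dots,z_n$ gives, for each coordinate $l$,
$$\big(1-(\theta^{(l)})^2\big)\frac{\partial}{\partial\theta^{(l)}}\mathbb E[g^{(l)}\mid\theta]=\sum_{j\le n}\mathbb E\big[g^{(l)}(z_j^{(l)}-\theta^{(l)})\mid\theta\big].$$
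Integrating by parts and summing over $l$ yields
$$2\,\mathbb E\langle g,\theta\rangle=\sum_{j\le n}\mathbb E\langle g,z_j-\theta\rangle.\tag{10}$$

Fix $j$. The event $B_j=0$ contributes zero to the $j$-th term, because $g$ is then independent of $z_j$ given $\theta$.

Now condition on $B_j=1$. Let $g'$ be computed like $g$, but with record $j$ also replaced by $(0,0)$. Put $Y=\langle g,z_j-\theta\rangle$ and $Y'=\langle g',z_j-\theta\rangle$. Both are bounded by $2\sqrt d$ in absolute value. Given $\theta$, the vectors $g'$ and $z_j$ are independent. Hence $\mathbb EY'=0$ and $\mathbb E(Y')^2\le1$.

For fixed $\theta$ and fixed records, integrate the privacy inequality over the tails of the positive and negative parts. After averaging,
$$\mathbb EY_+\le e^{\varepsilon_i}\,\mathbb EY_+'+2\sqrt d\,\delta,\qquad\mathbb EY_-\ge e^{-\varepsilon_i}\,\mathbb EY_-'-2\sqrt d\,\delta.$$
So $\mathbb EY\le(e^{\varepsilon_i}-1)\mathbb E|Y'|+4\sqrt d\,\delta\le6\varepsilon_i$. Each term of (10) is thus at most $6\gamma\varepsilon_i$. This gives $\mathbb E\langle g,\mu_i\rangle\le3n\gamma\varepsilon_i/\sqrt d$. ∎

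**3. An accurate protocol must reveal the means individually.**

We use the following fact (Vershynin, 2018, Theorem 4.6.1). Let a $d\times r$ matrix have independent, centered, isotropic rows with sub-Gaussian norm $O(1)$. Then its least singular value is at least $\sqrt d-C(\sqrt r+t)$ with probability at least $1-2e^{-t^2}$.

Apply this with $t=2$ to $\sqrt3\,[\theta_1,\dots,\theta_r]$. We obtain a universal $c_0>0$ such that, for $r\le c_0d$, the matrix $[\mu_1,\dots,\mu_r]$ has least singular value at least $1/2$ with probability at least $1/2$.

**Lemma C.3.** *If also $r\le c_0d$, then $\sum_{i\le r}\mathbb E\|m_i(\Pi)\|^2\ge r/64$.*

*Proof.* By the minimax theorem,
$$\Phi^*=-\frac\gamma2\min_q\Big\|\sum_{i\le r}q_i\mu_i\Big\|\le0,$$
where $q$ ranges over probability vectors on $[r]$. Since $\|q\|\ge1/\sqrt r$, the singular value bound gives $\mathbb E\Phi^*\le-\gamma/(8\sqrt r)=-2\alpha$. Accuracy then implies $\mathbb E\Phi(\hat w)\le-\alpha$.

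A minimum is at most an average, and $\hat w$ is part of $\Pi$. Hence
$$\alpha\le\frac\gamma r\,\mathbb E\Big\langle\hat w,\sum_{i\le r}m_i(\Pi)\Big\rangle\le\frac\gamma{2r}\Big(\mathbb E\Big\|\sum_{i\le r}m_i(\Pi)\Big\|^2\Big)^{1/2}.\tag{11}$$

Let $\omega_i$ collect the parameter, stream and coins of silo $i$, and let $\omega_0$ be the server's coins. These variables are independent. Each message is a function of the earlier messages and a single $\omega_i$. Conditioning a product distribution on a function of one factor leaves a product distribution. By induction, the $\omega_i$ are independent given $\Pi$.

Consequently, for $i\ne i'$,
$$\mathbb E\langle m_i(\Pi),m_{i'}(\Pi)\rangle=\mathbb E\langle\mu_i,\mu_{i'}\rangle=0.$$
So the last expectation in (11) equals $\sum_{i\le r}\mathbb E\|m_i(\Pi)\|^2$. Substituting $\gamma=16\alpha\sqrt r$ proves the claim. ∎

**Proof of Theorem 3.1.** Lemma C.1 gives the first two terms.

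For the third, suppose first that $r\le\min\{N,\,c_0d,\,1/(256\alpha^2)\}$. Lemmas C.2 and C.3 give
$$\frac r{64}\le\frac{2K}{n+1}+\frac{3rn\gamma\varepsilon_r}{\sqrt d}.$$
Take $n=\lfloor\sqrt d/(384\gamma\varepsilon_r)\rfloor$. The last term is then at most $r/128$, so
$$K\ge\frac{r(n+1)}{256}\gtrsim\frac{\sqrt{rd}}{\alpha\varepsilon_r}.\tag{12}$$

Now let $r\le N_\alpha$ be arbitrary.

- If $r\le c_0d$, put $r'=\lceil r/1024\rceil$. Since $\alpha\le1/40$, we have $r'\le1/(256\alpha^2)$. Apply (12) to $r'$ and use $\varepsilon_{r'}\le\varepsilon_r$.
- If $r>c_0d$, then $\sqrt{rd}/\varepsilon_r\lesssim r/\varepsilon_r\le\sum_i\varepsilon_i^{-1}$, and Lemma C.1 applies.

In both cases $K\gtrsim\sqrt{rd}/(\alpha\varepsilon_r)$, which completes the proof. ∎
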